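# Effective Overlap: Minimax Rates for Active Estimation of Causal Quantities under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Active estimation of a causal quantity (CQ) spends a limited budget of costly measurements on units chosen from an observational pool. We determine what this budget can achieve in causal graphs over discrete variables, when each mechanism has a prescribed level of overlap. The minimax mean squared error from $n$ labels has order $\min\{1,1/(n\omega)\}$, where the *effective overlap* $\omega$ is the value of a weighted hitting-set problem on the graph. This holds with arbitrary hidden confounders when the cheap variables precede the costly ones, and with arbitrary costly variables when there are no hidden confounders. A counterexample shows that it can fail outside these two cases. Ordinary i.i.d. sampling is a special case, so the formula gives the sharp dependence on overlap for every identifiable interventional mean. It also gives the order of the gain of active over random labeling. Constants depend on the number of variables and the alphabet size, and the lower bound requires an alphabet that is large enough for the graph.

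## 1 Introduction

Causal identification has a complete theory: the graph decides whether an effect can be computed from the observational distribution (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). That theory assumes that all probabilities are positive, and it does not say how much data is needed when some of them are small. The question matters most when measurements are expensive.

Gao & Sejdinovic (2025) formalized active estimation of CQs, in which covariates and treatments are known for a large pool and outcomes are bought for selected units. They bound a Gaussian process posterior variance, assuming submodularity and no hidden confounding. Their experiments suggest that selection helps most when the target distribution is far from the pool, and they leave hidden confounders to future work. This leads to our question.

> **Key Question:** Given a causal graph and a list of costly variables, how many labels does a CQ need, and how many of them can active selection save?

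**Challenges.** With hidden confounders, identifying formulas are nested ratios of sums, and one effect can have many formulas with different variances. Analyzing one formula therefore does not determine the best achievable error. A lower bound must also hide the effect from a learner who knows the cheap distribution exactly and can select its rarest strata.

**Contributions.** We define the effective overlap (Sec. 4.1) and show that it controls the sensitivity of a CQ to errors in the observational distribution (Sec. 4.2). We then prove matching minimax bounds for active labeling, random labeling and ordinary i.i.d. sampling (Sec. 5). With a common overlap level $\delta$, root mean squared error $\varepsilon$ takes order $\delta^{-\rho}\varepsilon^{-2}$ labels, for an integer $\rho$ determined by the graph. For i.i.d. data, $\rho$ is a minimum cut when there are no hidden confounders. With hidden confounders it is unbounded even for one treatment, and NP-hard to compute. When only a final outcome is costly, active selection reduces it to zero for every identifiable effect (Sec. 6).

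## 2 Preliminaries

**Causal Graph.** Let $G$ be an acyclic directed mixed graph on a set $V$ of $p$ variables, each taking values in $[K]$. A *model* places an independent latent variable on each bidirected edge. It draws node $i$ from a strictly positive kernel $f_i(v_i\mid v_{\mathrm{pa}(i)},u)$, which depends on the latents $u$ only through the edges at $i$. We write $P$ for the observational law.

For $\boldsymbol\delta=(\delta_i)_{i\in V}$ with $0<\delta_i\le 1/K$, let $\mathcal M(\boldsymbol\delta)$ be the set of models with $f_i\ge\delta_i$ for all $i$. Without hidden confounders, this is the usual overlap condition applied to each mechanism. With them, it is imposed conditionally on the latents.

The *districts* of $T\subseteq V$ are its connected components under the bidirected edges inside $T$. A subset $U\subseteq T$ is *ancestral in $T$* if no directed edge leads from $T\setminus U$ into $U$. Define the c-factor

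$$Q[T](v)=\mathbb E_u\prod_{i\in T}f_i(v_i\mid v_{\mathrm{pa}(i)},u).$$

The following facts are immediate from this formula. The last two are due to Tian & Pearl (2002).

**Lemma 1.**

- (Q1) For $s\in T$, $Q[T]\le Q[T\setminus s]$. In $\mathcal M(\boldsymbol\delta)$, also $Q[T]\ge\delta_sQ[T\setminus s]$.
- (Q2) If no bidirected edge joins the disjoint sets $U,U'$, then $Q[U\cup U']=Q[U]Q[U']$.
- (Q3) If $U$ is ancestral in $T$, then $\sum_{v_{T\setminus U}}Q[T]=Q[U]$.

Fix a topological order, write $T_{\le i}$ and $T_{<i}$ for prefixes of $T$, and put $\pi_i^T=Q[T_{\le i}]/Q[T_{<i}]\in(0,1]$. If $\Delta$ is a district of $T$, then (Q2) gives

$$\pi_i^T=\pi_i^\Delta\quad(i\in\Delta),\qquad Q[\Delta]=\prod_{i\in\Delta}\pi_i^T.\tag{1}$$

**Causal Quantities.** Fix disjoint sets of treatments $A$ and outcomes $Y$.

**Definition 1.** A CQ is $\tau=\mathbb E[g(Y)\mid\mathrm{do}(A=a)]$, for a treatment value $a$ and a function $g$ with values in $[0,1]$.

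Let $R$ consist of $Y$ and its ancestors in $G$ with $A$ deleted. The interventional law of $R$ is $Q[R]$ evaluated at $v_A=a$.

## 3 The Problem Formulation

Partition $V$ into cheap variables $X$ and costly variables $C$, with at least one outcome costly. The learner knows $G$ and sees the cheap values of $N$ i.i.d. units. A *label* reveals all costly values of one unit. The learner obtains at most $n$ labels, choosing units sequentially and possibly at random. Define

$$\mathcal R_{\mathrm{act}}=\sup_{a,g}\ \inf_{\text{learner}}\ \sup_{M\in\mathcal M(\boldsymbol\delta)}\mathbb E(\hat\tau-\tau)^2 .$$

Define $\mathcal R_{\mathrm{rand}}$ in the same way, but with $n$ uniformly chosen units labeled. The learner still sees the whole pool. When $X=\emptyset$, both risks equal the minimax risk from $n$ i.i.d. observations of $V$.

Our upper bounds assume $N\ge 2n/\prod_{i\in X}\delta_i$. The lower bounds hold for every $N\ge n$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $K$.

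## 4 Stability of CQs

### 4.1 Effective Overlap

The learner can select on cheap values but not on costly ones. A costly variable therefore behaves partly like a hidden confounder of itself and its children.

**Definition 2.** Two nodes are *linked* if a bidirected edge joins them, or if both belong to $\{c\}\cup\mathrm{ch}(c)$ for some $c\in C$.

**Definition 3.** Let $D$ be a district of $R$. An *obstruction* for $D$ is a set $F\supseteq D$ such that:

1. $F$ contains a treatment;
2. $F$ is connected by links between its members;
3. every node of $F$ has a directed path to $D$ inside $F$.

The *core* of $F$ is its district containing $D$. The rest of $F$ is its *rim*.

**Definition 4.** A set $S$ *blocks* $D$ if it meets the rim of every obstruction for $D$. The effective overlap is

$$\omega(D)=\max_{S\text{ blocks }D}\ \prod_{s\in S}\delta_s,\qquad \omega=\min_{D\text{ a district of }R}\omega(D).$$

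The maximum is $0$ if no set blocks $D$. We write $\omega_\emptyset(D)$ for the value obtained when every variable is treated as costly.

**Remark 1.** An obstruction with an empty rim is a hedge. By the hedge criterion of Shpitser & Pearl (2006), $\omega>0$ exactly when the effect is identifiable. At the other extreme, $\omega=1$ exactly when there is no obstruction. If all $\delta_i=\delta$, then $\omega=\delta^\rho$, where $\rho$ is the maximum over districts of the size of a smallest blocking set.

### 4.2 Propagation of Errors

Fix $D$ and $S$. Starting from $T=V$, apply the following moves until none shrinks $T$.

- **Prune:** keep the nodes with a directed path to $D$ inside $T$.
- **Split:** keep the link-connected component of $T$ containing $D$.
- **Delete:** remove a node of $S$ outside the district of $T$ containing $D$.

**Lemma 2.** The set $S$ blocks $D$ if and only if the final $T$ contains no treatment. In that case $D\subseteq T\subseteq R$.

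*Proof.* If the final $T$ contains a treatment, it is an obstruction whose rim misses $S$. Conversely, an obstruction whose rim misses $S$ remains inside $T$ under each move. A final $T$ without treatments lies in $R$, since its nodes reach $D$ by paths avoiding $A$. ∎

We will show that pruning and splitting lose only constants, while deleting $s$ multiplies the squared error by $O(1/\delta_s)$. The last claim needs a structural condition.

**Assumption 1.** Either (a) no costly variable is a parent of a cheap variable, or (b) $G$ has no bidirected edges.

Case (a) covers costly follow-up measurements under arbitrary hidden confounding, and it always holds when $X=\emptyset$. Case (b) covers costly confounders that can be measured.

**Theorem 3 (Stability).** Let $\omega>0$, and suppose that Assumption 1 holds or $\omega=1$. Let $M\in\mathcal M(\boldsymbol\delta)$, and let $M'$ be any model whose observational law $P'$ satisfies

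$$\sum_c\Big(\sqrt{P(x,c)}-\sqrt{P'(x,c)}\Big)^2\le h^2P(x)\qquad\text{for all }x.\tag{2}$$

Then $|\tau(M)-\tau(M')|\lesssim h/\sqrt\omega$.

The proof is in App. A.

## 5 Active Estimation of CQs

### 5.1 Acquisition and Estimation

> **Key Principle:** Learn the costly variables equally well in every cheap stratum, and read the CQ from one causal model fitted to all strata.

Label $m=\lfloor n/K^{|X|}\rfloor$ units in each stratum $x$. Let $\hat P(x)$ be the pool frequency and $\hat P(c\mid x)$ the frequency among these labels, and put $\hat P(x,c)=\hat P(x)\hat P(c\mid x)$. Choose a model $\hat M$ that minimizes

$$\mathcal L(M')=\max_x\frac1{\hat P(x)}\sum_c\Big(\sqrt{\hat P(x,c)}-\sqrt{P'(x,c)}\Big)^2$$

to within $1/n$, and return $\tau(\hat M)$. If $m=0$ or a stratum has too few units, return $1/2$. This is a minimum Hellinger distance estimator in the sense of Beran (1977). Neither the design nor the fit uses $\boldsymbol\delta$ or a blocking set.

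### 5.2 Minimax Analysis

**Theorem 4 (Main result).** There are $K_0=K_0(p)$ and $\delta_0=\delta_0(p,K)>0$ such that the following holds whenever $K\ge K_0$, $\max_i\delta_i\le\delta_0$ and $n\ge1$.

1. For every graph and every set of costly variables, $\mathcal R_{\mathrm{act}}\gtrsim\min\{1,1/(n\omega)\}$.
2. If Assumption 1 holds or $\omega=1$, the estimator above attains this bound, so that
$$\mathcal R_{\mathrm{act}}\asymp\min\Big\{1,\frac1{n\omega}\Big\}.$$
3. If Assumption 1(a) holds and the effect is identifiable, then
$$\mathcal R_{\mathrm{rand}}\asymp\min\Big\{1,\frac1{n\omega_{\mathrm{rand}}}\Big\},\qquad\omega_{\mathrm{rand}}=\min_{D:\,D\cap C\ne\emptyset}\omega_\emptyset(D).$$

The upper bounds hold for every $K\ge2$ and every $\boldsymbol\delta$.

With $X=\emptyset$, part 2 gives the i.i.d. minimax rate on every graph. In the setting of part 3, active selection divides the labels needed for a given small error by a factor of order $\omega/\omega_{\mathrm{rand}}$. The upper bounds are proved in App. B and the lower bounds in App. C.

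Assumption 1 cannot simply be dropped.

**Proposition 1.** For each $k$ there is a graph with a set of costly variables such that, when all $\delta_i$ equal a sufficiently small $\delta$, we have $\omega=\delta$ but $\mathcal R_{\mathrm{act}}\gtrsim\min\{1,1/(n\delta^k)\}$.

The construction is in App. D.

## 6 Examples

Take all $\delta_i=\delta$. The table gives the exponent $\rho$ in the risk $1/(n\delta^\rho)$. Only $y$ is costly unless stated otherwise.

| Graph and CQ | Random | Active |
|---|---|---|
| Back-door graph, average effect | $1$ | $0$ |
| Back-door graph, effect conditional on $z$ | $2$ | $0$ |
| Front door with $k$ parallel mediators, $j$ of them costly | $k$ | $j$ |
| Napkin graph | $2$ | $0$ |
| Napkin built from an undirected graph $\Gamma$ | $1+\mathrm{vc}(\Gamma)$ | $0$ |

**A Costly Final Outcome.** If $C=\{y\}$ and $y$ has no children, the links are the bidirected edges and every obstruction is a hedge. Every identifiable effect then has active risk of order $1/n$, whatever the overlap.

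**No Hidden Confounders.** When all variables are treated as costly, each directed path from $A$ to a node $d\in R$ is an obstruction for $\{d\}$, and each obstruction contains such a path. By Menger's theorem, $\omega_\emptyset(\{d\})=\delta^r$, where $r$ is the largest number of these paths sharing only $d$. This gives the first two rows, which refer to the graph of Gao & Sejdinovic (2025). There $z$ is an unconfounded root, so conditioning on it is the same as adding it to $A$.

**Front Door.** Take $a\to m_l\to y$ for $l\le k$, and $a\leftrightarrow y$. The obstructions for $\{y\}$ consist of the core $\{a,y\}$ and a nonempty set of costly mediators. A blocking set must contain every costly mediator. The overlap of the treatment plays no role in this district.

**Napkins.** The napkin graph is $w\to z\to a\to y$ with $a\leftrightarrow w\leftrightarrow y$. With all variables treated as costly, its minimal rims are $\{a\}$ and $\{z\}$.

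Given $\Gamma$, take $z_j\to a\to y$ for each vertex $j$. For each edge $e=\{j,j'\}$, add

$$w_{ej}\to z_j,\qquad w_{ej'}\to z_{j'},\qquad a\leftrightarrow w_{ej}\leftrightarrow w_{ej'}\leftrightarrow y.$$

Both $\{a\}$ and each $\{z_j,z_{j'}\}$ are rims. If an obstruction has $a$ in its core, it contains both $w$-nodes of some edge, so its rim contains their children. The exponent is therefore one plus the vertex cover number $\mathrm{vc}(\Gamma)$, and computing it is NP-hard.

## 7 Related Work

For Bayesian active learning, Hübotter et al. (2024) bound the decay of posterior variance, Gao & Sejdinovic (2025) extend that analysis to CQs, and Mussmann (2026) gives an approximation ratio for greedy variance reduction. These results concern acquisition rules under a prior, whereas our lower bounds apply to all rules. Mou et al. (2023) give instance-optimal rates under weak overlap for regression functionals with passive data.

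For general graphs, the closest results are the finite-sample bounds of Bhattacharyya et al. (2020; 2022) under strong positivity. They track the number of variables, which we do not, but they do not give matching overlap exponents for each graph. Schulman & Srivastava (2016) study the condition number of identification under entrywise relative perturbations. Sampling error is relatively larger on rare cells, which is why we use Hellinger distance. Hwang et al. (2024) and Chen & Darwiche (2024) study identification under weakened positivity. We know of no earlier formula for the minimax dependence on overlap in an arbitrary graph.

Our proofs borrow three ideas. The reductions adapt the c-factor algorithm of Tian and Pearl. The hard instances build on the parity models of Shpitser and Pearl. Hitting sets of hedges, and hardness through vertex cover, appear in Akbari et al. (2022), who choose interventions that make an effect identifiable. Our identifiable effects have no hedges, and the sets to be hit are rims.

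## 8 Conclusion

Under Assumption 1, $n$ labels achieve the error of about $n\omega$ experimental units, and $\omega$ is determined by the graph and the overlap levels. We have not determined the exponent when Assumption 1 fails, or for small alphabets; our proof takes $K_0=2^{p2^p+2}$. We also leave open the dependence on $K$ and $p$, efficient computation of the fit, and general conditional effects.

# Appendix

## A Stability Analysis

### A.1 Preliminary Definitions

Fix $M\in\mathcal M(\boldsymbol\delta)$, with c-factors $Q$. A *model on $T$* specifies positive kernels for the nodes of $T$ and latents for the edges touching $T$, and treats the other nodes as inputs. Its c-factors on subsets of $T$ satisfy Lemma 1, apart from the lower bound in (Q1). Tildes denote quantities of such a model $\tilde M$. Put

$$\|\psi\|_x^2=K^{-|C|}\sum_c\psi(x,c)^2,\qquad q_T(x)=\big\|\sqrt{Q[T]}\big\|_x^2\le1.$$

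The sum ranges over all costly coordinates, including those outside $T$. Say that $\tilde M$ is *$h$-close on $T$* if

$$\Big\|\sqrt{Q[T]}-\sqrt{\tilde Q[T]}\Big\|_x\le h\sqrt{q_T(x)}\qquad\text{for all }x.$$

For $T=V$, this is (2). We will use the contraction of Hellinger distance under marginalization:

$$\Big(\sqrt{\textstyle\sum_j\alpha_j}-\sqrt{\textstyle\sum_j\alpha'_j}\Big)^2\le\sum_j\Big(\sqrt{\alpha_j}-\sqrt{\alpha'_j}\Big)^2.\tag{3}$$

### A.2 The Three Moves

In this subsection, $\tilde M$ is $h$-close on $T$ and $h\le1/2$.

**Lemma 5 (Prune).** If $U$ is ancestral in $T$, then $\tilde M$ is $h$-close on $U$.

*Proof.* Let $\operatorname{avg}$ average over the cheap coordinates in $T\setminus U$. By (Q3) and (3),

$$\Big\|\sqrt{Q[U]}-\sqrt{\tilde Q[U]}\Big\|_x^2\le K^{|T\setminus U|}\operatorname{avg}\,h^2q_T=h^2q_U(x).\qquad∎$$

Prefixes are ancestral. The triangle inequality therefore gives, for $i\in T$,

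$$\sqrt{\tilde q_{T_{\le i}}/q_{T_{\le i}}}\in[1-h,1+h].\tag{4}$$

Writing $\pi_i=\pi_i^T$, we also have the identity

$$\sqrt{Q[T_{<i}]}\big(\sqrt{\pi_i}-\sqrt{\tilde\pi_i}\big)=\Big(\sqrt{Q[T_{\le i}]}-\sqrt{\tilde Q[T_{\le i}]}\Big)+\sqrt{\tilde\pi_i}\Big(\sqrt{\tilde Q[T_{<i}]}-\sqrt{Q[T_{<i}]}\Big).$$

Since $\tilde\pi_i\le1$ and $q_{T_{\le i}}\le q_{T_{<i}}$, it follows that

$$\Big\|\sqrt{Q[T_{<i}]}\big(\sqrt{\pi_i}-\sqrt{\tilde\pi_i}\big)\Big\|_x\le2h\sqrt{q_{T_{<i}}(x)}.\tag{5}$$

**Lemma 6 (Split).** If $T=U\sqcup U'$ and no link joins $U$ to $U'$, then $\tilde M$ is $O(h)$-close on $U$.

*Proof.* We have $Q[T]=Q[U]Q[U']$. The two factors depend on disjoint sets of costly coordinates, because a shared coordinate would create a link. Hence $q_T=q_Uq_{U'}$. The same holds for every prefix and for $\tilde M$. Thus

$$q_U=\prod_{i\in U}q_{T_{\le i}}/q_{T_{<i}},$$

and (4) gives $\sqrt{\tilde q_U/q_U}=1+O(h)$.

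Normalizing two vectors at relative distance $h$ leaves them at distance at most $2h$. So $\sqrt{Q[T]/q_T}$ and $\sqrt{\tilde Q[T]/\tilde q_T}$ are within $2h$ in $\|\cdot\|_x$. Average the two densities over the costly coordinates of $U'\cup\mathrm{pa}(U')$. By (3), $\sqrt{Q[U]/q_U}$ and $\sqrt{\tilde Q[U]/\tilde q_U}$ are also within $2h$. Multiplying back by the normalizers proves the claim. ∎

**Intuition.** After deleting $s$, the c-factor $Q[T\setminus s]$ need not be identifiable, so the two models need not stay close. We only need to retain the district containing $D$. We first replace every other mechanism of $\tilde M$ by the true one, and then delete $s$ from a factor that the two models share.

**Lemma 7 (Delete).** Let $\Delta$ be a district of $T$ and $s\in T\setminus\Delta$. Suppose that $T=T_1\sqcup T_2$, where $T_2$ is a final segment of $T$ consisting of costly nodes. Suppose also that either

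- (a) no node of $T_1$ is costly or has a costly parent, or
- (b) $T_1\cap\Delta=\emptyset$.

Then some model agreeing with $\tilde M$ on $\Delta$ is $O(h/\sqrt{\delta_s})$-close on $T\setminus s$.

*Proof.* Let $M^*$ use the kernels and latents of $\tilde M$ on $\Delta$, and those of $M$ on $T\setminus\Delta$. No latent is shared by the two parts, so $M^*$ is a model on $T$. By (1),

$$Q^*[T]=\tilde Q[\Delta]\,Q[T\setminus\Delta]=\prod_{i\in T}\pi_i^*,$$

where $\pi_i^*=\tilde\pi_i$ on $\Delta$ and $\pi_i^*=\pi_i$ elsewhere.

Put $Q^\circ=Q[T_1]\prod_{i\in T_2}\pi_i^*$. In case (b), $Q^*[T]=Q^\circ$. In case (a), $Q[T_{\le i}]=q_{T_{\le i}}$ for $i\in T_1$, and likewise for $\tilde M$. Then (4) gives $Q^*[T]=(1+O(h))Q^\circ$ pointwise. Next, telescoping gives

$$\sqrt{Q[T]}-\sqrt{Q^\circ}=\sum_{i\in T_2\cap\Delta}\sqrt{Q[T_{<i}]}\big(\sqrt{\pi_i}-\sqrt{\tilde\pi_i}\big)\prod_{j\in T,\,j>i}\sqrt{\pi_j^*}.$$

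For $i\in T_2$, all nodes of $T$ from $i$ onward are costly, so (Q3) gives $q_{T_{<i}}\le K^pq_T$. By (5), the sum has norm $O(h\sqrt{q_T})$. Hence $M^*$ is $O(h)$-close on $T$.

Finally, (Q1) gives the pointwise bound

$$\Big(\sqrt{Q[T\setminus s]}-\sqrt{Q^*[T\setminus s]}\Big)^2=Q[T\setminus(\Delta\cup s)]\Big(\sqrt{Q[\Delta]}-\sqrt{\tilde Q[\Delta]}\Big)^2\le\frac1{\delta_s}\Big(\sqrt{Q[T]}-\sqrt{Q^*[T]}\Big)^2.$$

Since $q_T\le q_{T\setminus s}$, the lemma follows. ∎

### A.3 Proof of Theorem 3

Under Assumption 1(a), choose the topological order with cheap nodes first. We claim that for each district $D$ of $R$ and each $i\in D$, pointwise,

$$\sqrt{Q[R_{<i}]}\,\Big|\sqrt{\pi_i^R}-\sqrt{(\pi')_i^R}\Big|\lesssim\frac h{\sqrt{\omega(D)}}.\tag{6}$$

The left side is at most $1$. We may therefore assume that $h/\sqrt{\omega(D)}$ is below a small constant, which keeps every closeness parameter below $1/2$.

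Take a blocking set $S$ attaining $\omega(D)$. Run the moves of Sec. 4.2 from $T=V$ and $\tilde M=M'$, beginning with a prune. Lemmas 5 and 6 cover pruning and splitting. Deletions are covered as follows.

- If $\omega=1$, then $S=\emptyset$ and there are none.
- Under Assumption 1(a), use Lemma 7(a) with $T_1=T\cap X$.
- Under Assumption 1(b), $D=\{d\}$, and $d$ is last in $T$ after the first prune. If $d$ is cheap, reclassify it as costly at that point. Averaging over $v_d$ shows that closeness is preserved. The links inside $T$ do not change, because $d$ has no child in $T$. Now use Lemma 7(b) with $T_2=\{d\}$.

There are at most $p$ shrinking moves, and each node of $S$ is deleted at most once. By Lemma 2, we end with $D\subseteq T\subseteq R$. The final model agrees with $M'$ on $D$ and is $O(h/\sqrt{\omega(D)})$-close on $T$.

The set $D$ is a district of both $T$ and $R$. By (1), $\pi_i^T=\pi_i^R$ and $\tilde\pi_i^T=(\pi')_i^R$ for $i\in D$. Also $Q[R_{<i}]\le Q[T_{<i}]$, $q_{T_{<i}}\le1$ and $|\psi(x,c)|\le K^{p/2}\|\psi\|_x$. Thus (5) implies (6).

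Telescoping $\sqrt{Q[R]}=\prod_i\sqrt{\pi_i^R}$ and using (6) gives $|\sqrt{Q[R]}-\sqrt{Q'[R]}|\lesssim h/\sqrt\omega$ pointwise. The two interventional laws are therefore within $O(h/\sqrt\omega)$ in total variation. ∎

## B Upper Bounds in Theorem 4

**Active Labels.** The bound is trivial if $\omega=0$ or $n<K^{|X|}$, so assume otherwise. By (Q1) and (Q3),

$$P(x)\ge\Big(\prod_{i\in X}\delta_i\Big)\sum_cQ[C](x,c)=\prod_{i\in X}\delta_i.$$

Hence $NP(x)\ge2n$. Let $\mathcal E$ be the event that $P(x)/2\le\hat P(x)\le2P(x)$ for all $x$. By Chebyshev's inequality, $\mathcal E$ fails with probability $O(1/n)$. On $\mathcal E$, every stratum has at least $n$ units.

An empirical frequency $\hat\alpha$ from $m$ trials with success probability $\alpha$ satisfies

$$\mathbb E(\sqrt{\hat\alpha}-\sqrt\alpha)^2\le\mathbb E(\hat\alpha-\alpha)^2/\alpha\le1/m.$$

Applying this to $\hat P(c\mid x)$ and to $\hat P(x)$ gives $\mathbb E[\mathcal L(M)\mathbf 1_{\mathcal E}]\lesssim1/n$. On $\mathcal E$, the triangle inequality shows that $\hat M$ satisfies (2) with $h^2\lesssim\mathcal L(M)+1/n$. Theorem 3 gives risk $O(1/(n\omega))$.

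**Random Labels.** Let $\hat P_n$ be the empirical law of the labeled units, and minimize instead

$$\max_x\frac{\big(\sqrt{\hat P(x)}-\sqrt{P'(x)}\big)^2}{\hat P(x)}+\sum_v\Big(\sqrt{\hat P_n(v)}-\sqrt{P'(v)}\Big)^2.$$

As above, there is a random $h$ with $\mathbb E[h^2\mathbf 1_{\mathcal E}]\lesssim1/n$ such that, on $\mathcal E$, the fit has two properties. It is $h$-close on $V$ when all variables are treated as costly. It is also $h$-close on $X$ for the actual partition.

If $D$ meets $C$, the first property gives (6) with $\omega_\emptyset(D)$.

If $D\subseteq X$, start from $T=X$ and only prune and split. Under Assumption 1(a), the links inside $X$ are bidirected edges. The final set would be a hedge if it contained a treatment, so it lies in $R$. The argument of App. A.3 then gives (6) with $1$ in place of $\omega(D)$. Telescoping yields risk $O(1/(n\omega_{\mathrm{rand}}))$. ∎

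## C Lower Bounds in Theorem 4

We use Le Cam's two-point bound. If two transcript laws have Kullback–Leibler divergence at most $1/2$, the minimax risk is at least $1/16$ of the squared difference between their CQs.

A costly outcome that is an isolated coin with unknown bias gives a lower bound of order $1/n$. This settles the cases $\omega=1$ and $\omega_{\mathrm{rand}}=1$. From now on, fix a district $D$ with a nonempty family $\mathcal F$ of obstructions, and a node $d\in D$.

**Lemma 8.** Put independent uniform signs, called *pads*, on the edges of a tree. Let $\partial_i$ be the product of the pads at vertex $i$. Then $\prod_i\partial_i=1$, and the $\partial_i$ over any proper subset of the vertices are independent uniform signs.

*Proof.* The product of $\partial_i$ over a set of vertices is the product of the pads on its edge boundary. This has mean zero for every nonempty proper subset. ∎

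### C.1 Construction

Each node outputs at most $J=p2^p+2$ signs. For $K\ge K_0=2^J$, fix a surjection from $[K]$ onto its sign vectors. The node emits a uniform preimage of its vector, and its children decode it.

Independently and privately, node $i$ *slips* with probability $\gamma_i=4^JK\delta_i$. The construction ensures that a unit carries appreciable information only if its slipping nodes block $D$.

**Step 1: One Layer per Obstruction.** Let $F\in\mathcal F$ have core $\Delta$ and rim $\Lambda$. Choose a bidirected spanning tree of $\Delta$, and extend it by links to a spanning tree of $F$. Put fresh pads on this tree.

A pad on a bidirected edge is part of that edge's latent variable. Any other pad is drawn and output by a costly node responsible for the link. In both cases, both endpoints know it.

For $j\in F\setminus D$, let $\sigma(j)$ be the next node on a shortest directed path to $D$ inside $F$. Define

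$$b_i=\zeta_i\,\partial_i\prod_{j:\,\sigma(j)=i}b_j\qquad(i\in F).\tag{7}$$

The private noise signs $\zeta_i$ are independent given the slips, also across layers:

- on $D$, $\zeta_i=1$;
- on $\Delta\setminus D$, $\zeta_i$ has mean $1/2$, independently of the slips;
- on $\Lambda$, $\zeta_i$ is uniform if $i$ slips and equals $1$ otherwise.

Nodes in $F\setminus D$ output $b_i$. Nodes in $D$ keep it private and compute

$$m_i^F=\frac{1+b_i}2\quad(i\ne d),\qquad m_d^F=\frac{\mu_F-b_d}2,\qquad\mu_F=2^{-|\Delta\setminus D|}.$$

Put $m_i=\prod_Fm_i^F$. Let $\beta$ be the observational mean of $\prod_{i\in D}m_i$.

**Step 2: The Signal.** Put two further independent sets of latent pads on a bidirected spanning tree of $D$, with vertex products $\partial'_i$ and $\partial''_i$. For $\theta\in[0,1]$, each $i\in D$ privately draws a sign $\xi_i$ with conditional mean

$$\frac{m_i+\partial'_i}4\quad(i\ne d),\qquad\theta\,\frac{m_d-\beta\,\partial'_d}4\quad(i=d).$$

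It outputs $o_i=\xi_i\partial''_i$. When the product of these means is expanded, Lemma 8 removes all mixed terms. Hence, given all variables of Step 1, the vector $o=(o_i)_{i\in D}$ has probability

$$2^{-|D|}\Big[1+\theta\,4^{-|D|}\Big(\prod_{i\in D}m_i-\beta\Big)\prod_{i\in D}o_i\Big].\tag{8}$$

**Step 3: Relay to the Outcomes.** For $j\in R\setminus Y$, let $\sigma_R(j)$ be the next node on a shortest directed path to $Y$ inside $R$. Each $i\in R$ outputs

$$\ell_i=\zeta'_i\,o_i\prod_{j:\,\sigma_R(j)=i}\ell_j,$$

where $o_i=1$ outside $D$, and the $\zeta'_i$ are independent signs with mean $1/2$. Take $g=(1+\prod_{i\in Y}\ell_i)/2$. Then

$$\tau=\tfrac12+2^{-|R|-1}\,\mathbb E\Big[\prod_{i\in D}o_i\ \Big|\ \mathrm{do}(a)\Big].\tag{9}$$

Call this model $M_\theta$. Given a slip at $i$, its parents and its latents, each successive output sign takes either value with probability at least $1/4$. Thus $f_i\ge\gamma_i4^{-J}/K=\delta_i$, and $M_\theta\in\mathcal M(\boldsymbol\delta)$.

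### C.2 What a Label Reveals

Let $W$ collect, over all layers, the output signs $b_i$, the pads outside the core trees, and the rim noises. A fully observed unit is a function of $W$, $o$ and independent noise whose law does not involve $\theta$.

Fix a layer, and let $z_F=\prod_{i\in\Lambda}\zeta_i$. For $i\in\Delta\setminus d$, let $\eta_i$ be $\zeta_i$ times the core-tree pads at $i$. By Lemma 8, the $\eta_i$ are independent uniform signs, independent of all noises and all other pads.

The output signs of the layer are functions of $\eta_{\Delta\setminus D}$, the other pads and the rim noises. Given $W$, therefore, the signs $(b_i)_{i\in D\setminus d}$ are uniform and independent of the core noises, which keep their original law. Multiplying (7) over $F$ gives

$$\prod_{i\in D}b_i=z_F\prod_{i\in\Delta\setminus D}\zeta_i.$$

It follows that $\mathbb E[\prod_im_i^F\mid W]=2^{-|D|}\mu_F(1-z_F)$. The layers are independent given $W$, so

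$$\mathbb E\Big[\prod_{i\in D}m_i\ \Big|\ W\Big]=\kappa\prod_F(1-z_F),\qquad\kappa=\prod_F2^{-|D|}\mu_F\gtrsim1.$$

The product $\prod_F(1-z_F)$ vanishes unless the slipping nodes meet every rim. By a union bound, this event has probability at most

$$\sum_{S\text{ blocks }D}\ \prod_{s\in S}\gamma_s\lesssim\omega(D)\le\delta_0.$$

Hence $0\le\beta\le\kappa/2$ for small $\delta_0$. Put $\varphi=4^{-|D|}\big(\kappa\prod_F(1-z_F)-\beta\big)$. Then

$$\mathbb E\varphi=0,\qquad\mathbb E\varphi^2\lesssim\omega(D).$$

By (8), under $M_0$ the vector $o$ is uniform and independent of $W$. The likelihood ratio of $(W,o)$ between $M_\theta$ and $M_0$ is

$$1+\theta\,\varphi\prod_{i\in D}o_i.\tag{10}$$

Now apply Lemma 8 to the full tree of each layer. It shows that the output signs $b_i$ are jointly uniform and independent of all noises. Cheap nodes output no pads. Under $M_0$, the pair $(X,o)$ is therefore independent of $\varphi$, which depends only on rim noises.

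Consequently, (10) has conditional mean $1$ given $X$, so the two models have exactly the same cheap distribution. Bounding KL by $\chi^2$ and using data processing, we obtain for every stratum $x$

$$\mathrm{KL}\big(P_\theta(\cdot\mid x)\,\|\,P_0(\cdot\mid x)\big)\le\theta^2\,\mathbb E\varphi^2\lesssim\theta^2\omega(D).\tag{11}$$

### C.3 What an Intervention Reveals

Assign independent uniform signs to all output coordinates of all treatments. Pads output by treatments remain uniform and are still shared by their children.

In each layer, $F\setminus A$ is a proper subset of $F$. By Lemma 8 and (7), the signs $(b_i)_{i\in F\setminus A}$ are now independent and uniform, also across layers. Hence $\prod_{i\in D}m_i$ has mean $\kappa$.

By (8) and (9), the average of $\tau(M_\theta)-\tau(M_0)$ over these treatment values is

$$2^{-|R|-1}4^{-|D|}(\kappa-\beta)\,\theta\gtrsim\theta.$$

For each treatment value the difference is linear in $\theta$. Some fixed $a$ therefore has $\tau(M_\theta)-\tau(M_0)\gtrsim\theta$ for all $\theta\in[0,1]$.

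### C.4 Completing the Proof

**Active Labels.** Choose $D$ attaining $\omega$. The pool has the same law under both models. Given the past, a new label on a unit in stratum $x$ has law $P(\cdot\mid x)$. By the chain rule and (11), every strategy has transcript divergence $O(n\theta^2\omega)$.

Take $\theta=\min\{1,c_0/\sqrt{n\omega}\}$ with a small constant $c_0$, and $\theta=1$ if $\omega=0$. The two-point bound proves part 1.

**Random Labels.** Choose $D$ meeting $C$ and attaining $\omega_{\mathrm{rand}}$. Run the construction with every variable treated as costly, so that any node may output pads.

Under Assumption 1(a), the variables that are actually cheap depend only on $W$, $(o_i)_{i\in D\cap X}$ and independent noise. Averaging (10) over a costly coordinate of $o$ shows that their law does not depend on $\theta$. Unlabeled units thus contribute no divergence, and each labeled unit contributes $O(\theta^2\omega_\emptyset(D))$. The same two-point argument proves the lower bound in part 3. ∎

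## D Proof of Proposition 1

**Graph.** The costly nodes are $c_1,\dots,c_k$, $w$ and the outcome $y$. The cheap nodes are the treatments $s,a_1,\dots,a_{2k}$. Each $c_j$ is a parent of $w$, $s$ and every $a_l$. The remaining edges are

$$w\to s,\qquad s\to a_l,\qquad s\to y,\qquad a_l\to y,\qquad w\leftrightarrow y.$$

Here $R=\{y\}$, and $y$ is linked only to $w$. Every obstruction thus contains $w$, and has its only child $s$ in the rim. The set $\{w,s,y\}$ is an obstruction, so $\omega=\delta$.

**Models.** We use binary variables, encoded in $[K]$ as in App. C.1, with $w$ and $y$ written as signs. Put $\gamma=K\delta\le1/4$ and let $0\le\theta\le1/5$. The $c_j$ are independent Bernoulli$(\gamma)$, and $E$ is the event that they all equal $1$.

The latent variable is a pair of signs with $\mathbb Eu_1=2\theta$, $\mathbb Eu_2=\theta/4$ and $\mathbb Eu_1u_2=1/2$. Multiplying each by a private sign of mean $1/2$ gives a pair $(w',y')$ with law $(1+\theta w')(1+w'y'/8)/4$. Define the mechanisms as follows.

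- On $E$, let $w=w'$ and $P(s=1\mid w)=1/(2+2\theta w)$. Off $E$, both $w$ and $s$ are fair coins.
- Each $a_l$ equals $1$ with probability $1/2$ on $E\cap\{s=1\}$, and with probability $\gamma$ otherwise.
- If all treatments equal $1$, let $y=y'$. Otherwise $y$ is a fair coin.

All encoded kernels are at least $\delta$. Setting every treatment to $1$ gives $y$ the mean $\theta/8$, and we take $g=(1+y)/2$.

**Divergence.** The variable $s$ is fair and independent of $c$, so the law of $(c,s,a)$ does not depend on $\theta$. On $E\cap\{s=1\}$, the factor $1+\theta w$ cancels. The conditional law of $(w,y)$ therefore depends on $\theta$ only on the events

$$B_1=E\cap\{s=0\},\qquad B_2=E^c\cap\{s=a_1=\dots=a_{2k}=1\}.$$

On each of them, its divergence from the case $\theta=0$ is $O(\theta^2)$. In every cheap stratum $x$,

$$P(B_1\mid x)\le\gamma^k,\qquad P(B_2\mid x)\le\frac{\gamma^{2k}}{4^{-k}\gamma^k}=(4\gamma)^k.$$

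Each label thus contributes divergence $O(\theta^2\delta^k)$. The two-point argument of App. C.4 gives $\mathcal R_{\mathrm{act}}\gtrsim\min\{1,1/(n\delta^k)\}$. ∎
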